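# Exact Simultaneous Arrival of Constant-Speed, Curvature-Constrained Robots in Weak Gusts: A Sharp Threshold for Teams of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot with constant airspeed $v$ and maximum turn rate $\bar\omega$ can change its arrival time only by bending its path, and this ability fades near the target. We determine when a team of such robots, in the plane or in space, can still guarantee exact simultaneous arrival. Each robot meets its own wind, made of a steady part slower than the robot and an unpredictable gust of sufficiently small amplitude. It measures its state and its present wind exactly. If $K$ bounds the second derivative of the wind, we prove that exact simultaneous arrival can be guaranteed for teams of every size if and only if
$$K\le v\bar\omega^2/32 .$$
Up to and including this threshold, a distributed law succeeds from arbitrary initial states, also for heterogeneous robots. It exchanges one scalar, and needs a common clock and a bound on the consensus time. Above the threshold, every causal strategy fails for large teams, even if it is centralized and may repeat its approach indefinitely. For gusts with Hölder exponent $\alpha\in[0,2)$ and small Hölder constant $K$, the best guaranteed position error of two or more robots starting away from their targets is of exact order $K^{3/(2-\alpha)}$.

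## I. Introduction

Cooperative delivery, monitoring and encirclement often require several robots to reach given points at the same instant. For fixed-wing aircraft, the airspeed is essentially fixed and the turn rate is limited. All timing corrections must then be made by steering, while the wind keeps creating new errors until the last moment.

This task is related to pursuit, since a wind is equivalent to a motion of the target. When the capture time is free, the decisive quantities are speed and acceleration. Cockayne [9] showed that one planar curvature-constrained vehicle can capture another from every initial state exactly when it is faster and has at least as much lateral acceleration. Conditions for zero miss distance in linearized engagements are given in [10]. We know of no comparable published criterion for arriving *on time*.

Methods for timed arrival fall into three groups. Impact-time guidance regulates an estimate of the time-to-go [2], [3]. Planning methods lengthen curvature-bounded paths to a desired duration [6], [7]. Cooperative feedback methods make the times-to-go of the robots agree [1], [4], [5]. In particular, Xiao et al. [1] take the Dubins minimum time as a *virtual time* and steer each robot toward the largest value among its neighbors. They obtain time-optimal arrival under a condition on the initial states, in the limit of infinite gain.

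These guarantees do not cover gusts. The analysis in [1] assumes calm air, and robustness is examined by experiment. The planner in [7] allows a known constant wind. The vector fields in [8] achieve exact arrival at the nominal ground speed, without a turn-rate limit, and wind is studied in simulation. This leaves open whether any law can keep arrival exact under persistent unknown disturbances, and whether more cooperation can help.

The answer comes from comparing two cubic quantities. Let $\tau$ be the remaining time. Reversing a second wind derivative of size $K$ moves the predicted arrival point by $K\tau^3/3$. A robot that is on schedule along a circular arc can shorten its path by at most $v\bar\omega^2\tau^3/96$, to leading order. The two are equal at $K=v\bar\omega^2/32$. We prove that this balance is exact.

**Contributions:**

1. For gusts of small amplitude and $K_i\le v_i\bar\omega_i^2/32$, we give a distributed law that achieves exact simultaneous arrival, with no premature arrival, from arbitrary initial states (Theorem 1). Its last stage regulates the virtual time of [1] toward a predicted aim point, with a cubic time reserve.
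2. We prove that no causal strategy works for $N\ge2$ identical robots in independent gusts once $K\ge(1+11/\sqrt{N-1})\,v\bar\omega^2/32$, however small the amplitude (Theorem 2). For arbitrarily large teams, continuous cooperation therefore tolerates no larger $K$ than a deadline agreed once (Corollary 1). With a larger constant, one common wind defeats two robots of different speeds.
3. For weak but rougher gusts, we find the optimal order of the error (Theorem 3). It is the $3/2$ power of the gust amplitude when only that is bounded, and the cube of the bound on the first derivative for Lipschitz gusts.

Several ingredients are borrowed. Choosing a deadline by max-consensus, and using curved paths to correct timing in both directions, appear in [8]. The aim point is the usual zero-effort prediction of guidance theory. Our invariant set is a stable bridge in the sense of [12]. Lemma 3 quantifies the thinness of the short-time reachable set described in [11].

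**Notations:** Vectors are bold and lie in $\mathbb R^n$, $n\in\{2,3\}$. The component of $\mathbf q$ orthogonal to the current heading is $\mathbf q^\perp$. The function $\mathrm{Sat}$ clips its argument to $[-1,1]$. Bounds on derivatives of Lipschitz functions hold almost everywhere.

**Graphs:** The robots communicate over a connected undirected graph. In max-consensus, each robot repeatedly replaces its value by the largest among its own and its neighbors' values. This ends after at most $N-1$ rounds. We assume that the robots share a clock and know a time $B$ by which it has ended.

## II. Preliminaries and Problem Formulation

Robot $i\in\{1,\dots,N\}$ has position $\mathbf p_i$, unit heading $\mathbf e_i$ and constant airspeed $v_i$. It obeys
$$\dot{\mathbf p}_i=v_i\mathbf e_i+\mathbf w_i(t),\qquad \|\dot{\mathbf e}_i\|\le\bar\omega_i .\tag{1}$$
Its target is $\mathbf p_i^d$, and we always assume $\mathbf p_i(0)\ne\mathbf p_i^d$. For $n=2$ and $\mathbf w_i=0$, this is the model of [1]. Collisions are not considered.

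**Definition 1 (Admissible Winds).** Let $0\le\beta<1$, $\varepsilon>0$ and $K_i\ge0$. The winds are *admissible* if each $\dot{\mathbf w}_i$ is Lipschitz and, for $t\ge0$,
$$\|\mathbf w_i(0)\|\le\beta v_i,\qquad \|\mathbf w_i(t)-\mathbf w_i(0)\|\le\varepsilon v_i,\qquad \|\ddot{\mathbf w}_i(t)\|\le K_i .\tag{2}$$
We call $\mathbf w_i(0)$ the *steady wind* and $\mathbf w_i-\mathbf w_i(0)$ the *gust*. The winds of different robots need not be related.

**Definition 2 (Causal Strategy).** For given initial states, a *causal strategy* maps the winds of all robots to headings that satisfy (1). For every $t$, the headings on $[0,t]$ may depend only on the winds on $[0,t]$.

This includes centralized controllers with perfect measurements and unlimited memory.

**Problem 1.** Find a causal strategy such that, for all admissible winds, there is a time $t^*$ with the following properties.

1. (**Simultaneous Arrival**) $\mathbf p_i(t^*)=\mathbf p_i^d$ for every $i$.
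2. (**No Premature Arrival**) $\mathbf p_i(t)\ne\mathbf p_i^d$ for every $i$ and every $t<t^*$.

The time $t^*$ may depend on the winds. In our law, robot $i$ uses only the clock, the consensus variable, its own state and its own wind $\mathbf w_i=\dot{\mathbf p}_i-v_i\mathbf e_i$ up to the present.

**Remark 1.** A moving target is covered by taking $\mathbf p_i$ relative to it and letting $-\mathbf w_i$ be its velocity. Then $K_i$ bounds the jerk of the target, which may point in any direction.

## III. Simultaneous Arrival Control up to the Threshold

We treat one robot at a time and drop its index. Except in (12) and the statement of Theorem 1, time is measured in units of $1/\bar\omega$ and length in units of $v/\bar\omega$. Thus $v=\bar\omega=1$, and we assume $\|\ddot{\mathbf w}\|\le1/32$.

### A. Virtual Time with a Cubic Reserve

Fix a deadline $t^*$ and put $\tau=t^*-t$. Define the aim vector
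$$\mathbf q=\mathbf p^d-\mathbf p-\tau\mathbf w-\tfrac12\tau^2\dot{\mathbf w}.$$
Differentiation gives
$$\dot{\mathbf q}=-\mathbf e+\mathbf d,\qquad \mathbf d=-\tfrac12\tau^2\ddot{\mathbf w},\qquad\|\mathbf d\|\le\tau^2/64 .\tag{3}$$

Let $r=\|\mathbf q\|$, $X=\mathbf q\cdot\mathbf e$ and $Y=\|\mathbf q^\perp\|$. When $Y>0$, we steer by $\dot{\mathbf e}=u\,\mathbf q^\perp/Y$ with $|u|\le1$. Then $(\dot X,\dot Y)$ equals $(-1+uY,\,-uX)$ plus a vector of norm at most $\tau^2/64$.

We use coordinates $a,\ell\in(0,1)$ defined by
$$X=\sin a+\ell\cos a,\qquad Y=1-\cos a+\ell\sin a .$$
This map has Jacobian of modulus $\ell$. It is injective, because $X^2+(Y-1)^2=1+\ell^2$ determines $\ell$, and $a$ is then a rotation angle. A full-rate turn through the angle $a$, followed by a segment of length $\ell$, leads to the aim point. So $T=a+\ell$ is the virtual time of [1], evaluated at that point.

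Write $\mu=1-u$. Projecting $(\dot X,\dot Y)$ on $(\cos a,\sin a)$ and on $(-\sin a,\cos a)$ yields
$$\dot T=-1+\mu(1-\cos a)+d_1,\qquad \dot a=-1+\mu\Big(1+\frac{\sin a}{\ell}\Big)+\frac{d_2}{\ell},\tag{4}$$
where $|d_1|,|d_2|\le\tau^2/64$.

Define the desired virtual time and the slack by
$$T^d(\tau)=\tau-\frac{\tau^3}{192}-\tau^6,\qquad s=T^d(\tau)-T .$$
By (3), the reserve $\tau^3/192$ is the largest distance that the aim point can still move. The terminal law is
$$u=\mathrm{Sat}\Big(\min\Big\{1-\frac{s}{\tau^6},\ \frac{a}{\tau^3}-2\Big\}\Big).\tag{5}$$
The robot thus turns away from the aim point while it has slack, and toward it when the slack is used up. The second entry keeps $Y$ positive.

Put $b=(\ell-a)/T$, and write $r=R(T,b)$ and $X/r=\Phi(T,b)$. Let $\varrho(\tau)=R(T^d(\tau),0)$, and define
$$g=r-\varrho(\tau)-\frac{\tau^3b^2}{80},\qquad \mathcal F_\tau=\{(a,\ell):\ a\ge\tau^3,\ s\ge0,\ g\ge0\}.$$

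**Lemma 1 (Invariance).** *For all sufficiently small $\tau_0>0$, the following holds for every measurable $\mathbf d$ with $\|\mathbf d\|\le\tau^2/64$. If the state lies in $\mathcal F_{\tau_0}$ at $\tau=\tau_0$, then $\dot{\mathbf q}=-\mathbf e+\mathbf d$ with the law (5) has a unique solution for $0<\tau\le\tau_0$. It stays in $\mathcal F_\tau$ and satisfies $r=\tau+O(\tau^3)$.*

*Proof.* All implied constants are absolute.

*Step 1: the shape of $\mathcal F_\tau$.* We have $r^2=\ell^2+2\ell\sin a+2-2\cos a$, with $a=T(1-b)/2$ and $\ell=T(1+b)/2$. Hence $R/T$ and $\Phi$ are analytic in $(T^2,b)$ near $\{0\}\times[-1,1]$, and
$$R=T-\frac{T^3}{384}(1-b)^3(5+3b)+O(T^5),\qquad \Phi=1-\frac{T^2}{128}(3-2b-b^2)^2+O(T^4).$$
By analyticity,
$$
\begin{aligned}
R(T,b)-R(T,0)&=\frac{T^3b}{24}\big[Q(b)+O(T^2)\big],& Q(b)&=\tfrac1{16}(12-6b-4b^2+3b^3),\\
\Phi(T,b)-\Phi(T,0)&=\frac{T^2b}{24}\big[P(b)+O(T^2)\big],& P(b)&=\tfrac3{16}(12+2b-4b^2-b^3).
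\end{aligned}\tag{6}
$$
Since $\partial_TR=1+O(T^2)$, for $s\ge0$ we obtain
$$g=-s\big(1+O(\tau^2)\big)+\frac{\tau^3b}{24}\Big[Q(b)-\frac{3b}{10}+O(\tau^2)\Big].\tag{7}$$
On $[-1,1]$ we have $16Q-5=(1-b)(7+b-3b^2)\ge0$. The bracket in (7) is therefore at least $1/80-O(\tau^2)$. It follows that, on $\mathcal F_\tau$,
$$b\ge0,\qquad s=O(\tau^3b),\qquad\text{and}\qquad b=O(s/\tau^3)\ \text{ when } g=0 .\tag{8}$$
In particular, $T$ and $r$ equal $\tau+O(\tau^3)$, and $\ell\ge T/2$.

*Step 2: the corner $b=s=0$.* A prime denotes $d/d\tau$. We claim that
$$m(\tau):=\varrho'-\Phi(T^d,0)-\frac{\tau^2}{64}=\frac{\tau^4}{24576}+O(\tau^5).\tag{9}$$
At this corner $a=\ell=T^d/2$, so
$$\varrho=\tau-\tfrac{7}{384}\tau^3+O(\tau^5),\qquad X=\tau-\tfrac{34}{384}\tau^3+O(\tau^5).$$
Differentiating the formula for $r^2$ gives $\varrho\varrho'=(T^d)'\,[X+\frac a2(1-\cos a)]$. Therefore
$$
\begin{aligned}
\varrho\,m&=\Big(1-\frac{\tau^2}{64}\Big)\frac a2(1-\cos a)-\frac{\tau^2}{64}(X+\varrho)+O(\tau^6)\\
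&=\frac{\tau^3}{32}\Big(1-\frac{40\tau^2}{768}\Big)-\frac{\tau^3}{32}\Big(1-\frac{41\tau^2}{768}\Big)+O(\tau^6).
\end{aligned}
$$
This proves (9). The leading terms cancel because we are exactly at the threshold.

*Step 3: the three faces.* We show that each constraint of $\mathcal F_\tau$ is strictly increasing in $t$ wherever it is active.

**Case 1:** $a=\tau^3$. Here $\mu=2$. By (4), $\dot a\ge1-O(\tau)$, so $a-\tau^3$ increases.

**Case 2:** $s=0$. By (4), $\dot s\ge6\tau^5-\mu(1-\cos a)$. If $a\ge3\tau^3$, then $\mu=0$. Otherwise $\mu(1-\cos a)\le a^2\le9\tau^6$. In both situations $\dot s>0$.

**Case 3:** $g=0$. From $T\dot b=-2\dot a+(1-b)\dot T$ and (4),
$$\tau\dot b=1+b-\frac{4\mu}{1+b}+O(\tau).$$
Also $\dot r\ge-\Phi(T,b)-\tau^2/64$, and (8) gives $\Phi(T,b)=\Phi(T^d,b)+O(\tau^4b)$. Insert these estimates and (6) into
$$\dot g=\dot r+\varrho'+\frac{3\tau^2b^2}{80}-\frac{\tau^3b\,\dot b}{40}.$$
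The result is
$$\dot g\ge m(\tau)+\frac{\tau^2b}{24}\Big[\frac3{10}\Big(b-2+\frac{8\mu}{1+b}\Big)-P(b)+O(\tau)\Big].\tag{10}$$
If $s\ge2\tau^6$, then $\mu=2$. Using $16/(1+b)\ge12-4b$ and $b\ge0$, the bracket is at least
$$\tfrac34-\tfrac{51}{40}b+\tfrac34b^2-O(\tau)\ \ge\ \tfrac15-O(\tau)>0 .$$
If $s<2\tau^6$, then $b=O(\tau^3)$ by (8), and the last term of (10) is $O(\tau^5)$. In both situations, (9) gives $\dot g>0$.

*Step 4: conclusion.* For $\tau$ in a compact subinterval of $(0,\tau_0]$, the sets $\mathcal F_\tau$ lie in a compact part of the chart, where the feedback is locally Lipschitz. The minimum over $\mathbf d$ of the derivative of each constraint is continuous in the state and in $\tau$. So the strict inequalities of Step 3 hold in a neighborhood of each face. The solution therefore cannot leave $\mathcal F_\tau$, and it extends until $\tau=0$. ∎

Lemma 1 uses no bound on $\mathbf w$ or $\dot{\mathbf w}$. The amplitude bounds are needed only to enter $\mathcal F_{\tau_0}$ and to exclude premature arrival.

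### B. Max-Consensus and Approach Mechanism

We construct a reference path over the ground for the steady wind $\bar{\mathbf w}=\mathbf w(0)$. Implied constants may now depend on $\beta$.

Each unit course $\mathbf k$ determines a unique heading $\mathbf e$ and ground speed $V\in[1-\beta,2]$ with $\mathbf e+\bar{\mathbf w}=V\mathbf k$. Both depend smoothly on $(\mathbf k,\bar{\mathbf w})$. From $\|V\mathbf k-\mathbf e\|\le1$ we get $\mathbf e\cdot\mathbf k\ge V/2$.

On a ground path of curvature $\kappa$, the part of $\dot{\mathbf e}$ orthogonal to $\mathbf k$ has norm $V^2\kappa$. Since $\dot{\mathbf e}\perp\mathbf e$, that norm is at least $(\mathbf e\cdot\mathbf k)\|\dot{\mathbf e}\|$. Hence $\|\dot{\mathbf e}\|\le4\kappa$. Arcs of radius at least $8$ thus need at most half the available turn rate.

**Lemma 2 (Correction on an Arc).** *For each $\theta_1>0$ there are $\delta_1,C_1>0$, depending only on $\theta_1$ and $\beta$, with the following property. Let $\mathbf e^0$ be the heading on $[0,t_1]$ that follows, in the steady wind, an arc with radius in $[8,16]$ and angle in $[\theta_1,4\pi]$. For every $\|\boldsymbol\xi\|\le\delta_1$ there is a heading $\mathbf e$ that agrees with $\mathbf e^0$ at both ends and satisfies*
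$$\|\dot{\mathbf e}\|\le1,\qquad\int_0^{t_1}(\mathbf e-\mathbf e^0)\,dt=\boldsymbol\xi,\qquad\|\mathbf e-\mathbf e^0\|\le C_1\|\boldsymbol\xi\| .$$

*Proof.* Let $\mathbf e_{\boldsymbol\lambda}$ be the unit vector along $\mathbf e^0+t(t_1-t)\boldsymbol\lambda$. Its turn rate is at most $1$ for small $\boldsymbol\lambda\in\mathbb R^n$. The derivative of $\boldsymbol\lambda\mapsto\int\mathbf e_{\boldsymbol\lambda}\,dt$ at zero is
$$\int_0^{t_1}t(t_1-t)\,\big(I-\mathbf e^0\mathbf e^{0\top}\big)\,dt .$$
This matrix is positive definite, because $\mathbf e^0$ is continuous and not constant. The arcs and steady winds form a compact family, so the inverse function theorem applies with uniform constants. ∎

**The gate.** Let $(X_0,Y_0)$ be the point with $b=1/2$ and $s=\tau_0^4$ at $\tau=\tau_0$. By (7), it is interior to $\mathcal F_{\tau_0}$ for small $\tau_0$. It satisfies $X_0=\tau_0+O(\tau_0^3)$ and $Y_0=\frac7{32}\tau_0^2+O(\tau_0^4)$.

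Given a course $\mathbf k$ and a unit vector $\mathbf n\perp\mathbf k$, we seek a position of the form
$$\mathbf p^d-\mathbf p=A\mathbf k+H\mathbf n\tag{11}$$
at which $\mathbf q$ has coordinates $(X_0,Y_0)$ in the steady wind. There,
$$\mathbf q=\tau_0\mathbf e+(A-\tau_0V)\mathbf k+H\mathbf n .$$
The condition $\mathbf q\cdot\mathbf e=X_0$ determines $A$ from $H$. It leaves $\mathbf q^\perp=\mathbf q_0+H\mathbf q_1$, where
$$\|\mathbf q_0\|=O(\tau_0^3),\qquad\mathbf q_1=\mathbf n-\frac{\mathbf n\cdot\mathbf e}{\mathbf k\cdot\mathbf e}\,\mathbf k,\qquad 1\le\|\mathbf q_1\|=O(1).$$
For small $\tau_0$, the equation $\|\mathbf q^\perp\|=Y_0$ has exactly one positive root $H$. This root is of order $\tau_0^2$ and is continuous in $(\mathbf k,\mathbf n)$. We call the position (11) the *gate*.

Fix $\tau_0=\tau_0(\beta)$ so small that $0<A\le1$ and $H_0\le H\le1$ for some $H_0(\beta)>0$, and that Lemma 1 gives $r\ge(1+\beta)\tau/2$.

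**The deadline.** Let $T_i^0$ be the positive solution of
$$\|\mathbf p_i^d-\mathbf p_i(0)-T_i^0\,\mathbf w_i(0)\|=v_iT_i^0 .$$
This is the straight-line flight time in the steady wind. Without gusts, no strategy brings robot $i$ to its target sooner. For $\eta\in(0,1]$ and a constant $C_0(\beta)$ chosen below, the robots run max-consensus on the numbers
$$\Theta_i=\max\{B,\ (1+\eta)T_i^0\}+C_0/\bar\omega_i,\qquad\text{and set}\qquad t^*=\max_i\Theta_i .\tag{12}$$
They exchange nothing else, and they fly while the consensus runs.

**The reference path.** Take a plane through $\mathbf p(0)$ and $\mathbf p^d$ that is parallel to the initial ground velocity. In it, choose a unit vector $\mathbf n_0$ normal to that velocity, with $\mathbf n_0\cdot(\mathbf p(0)-\mathbf p^d)\ge0$. The path lies in this plane and has four parts.

1. *Escape.* Fly a quarter circle of radius $16$, turning toward $\mathbf n_0$. At its end, the course is $\mathbf n_0$ and $\mathbf n_0\cdot(\mathbf p-\mathbf p^d)\ge16$.

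2. *Alignment.* Continue on a circle of radius $8$, with inward normal $\mathbf n$. Its center is at distance at least $16$ from the target. While the target is ahead, its offset $\mathbf n\cdot(\mathbf p^d-\mathbf p)$ sweeps an interval containing $[-8,24]$. By continuity, at some point the offset equals the value $H$ of the current course. Leave the circle at such a point, after a total angle in $[2\pi,4\pi)$. The gate is then straight ahead, at distance at least $\sqrt{16^2-8^2}-1>12$.

3. *Transit.* Replace the segment to the gate by copies of a three-arc pattern with radius $8$, angles $\theta,2\theta,\theta$ and alternating turn directions. Each copy returns to the segment with the original course. It advances $32\sin\theta$, has length $32\theta$, and deviates by $16(1-\cos\theta)$. For small $\theta_1(\beta,\eta)$, some $\theta\in[\theta_1,2\theta_1]$ makes the number of copies an integer. Take $\theta_1$ so small that the deviation is at most $H_0/2$ and the flight time grows by a factor of at most $1+\eta$.

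4. *Holding.* Fly full circles tangent to the course at the gate, on the side opposite to the target. Let $t_L=O(1)$ be the duration of a lap of radius $8$. Fly such a lap whenever at least $2t_L$ remains before $t^*-\tau_0$. The lap time is proportional to the radius, so one last lap with radius in $[8,16)$ ends exactly at $t^*-\tau_0$.

The straight-line flight time is a Lipschitz function of the displacement, with constant $1/(1-\beta)$. The displacement in part 3 differs from $\mathbf p^d-\mathbf p(0)$ by a bounded vector. So the gate is first reached by the time $(1+\eta)T^0+O(1)$.

Choose $C_0(\beta)$ so large that at least $t_L$ then remains before $t^*-\tau_0$, and that $C_0\ge2t_L+\tau_0$. The first condition makes part 4 possible. By the second, every lap begun before the time $B$ has radius $8$. The robot therefore never needs $t^*$ before it knows it.

**The complete law.** On each arc of the reference, the robot applies Lemma 2, with $\boldsymbol\xi$ equal to minus its position error at the start of that arc. At the time $t^*-\tau_0$, it switches to (5).

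### C. Convergence Analysis

**Theorem 1 (Exact Arrival).** *For every $\beta\in[0,1)$ and $\eta\in(0,1]$ there is $\varepsilon_0(\beta,\eta)>0$ with the following property. Suppose that $\varepsilon\le\varepsilon_0$ and*
$$K_i\le v_i\bar\omega_i^2/32\qquad\text{for every } i .$$
*Then the complete law solves Problem 1 at the time $t^*$ in (12), for every team size, every connected graph and all initial states.*

*Proof.* Implied constants depend only on $\beta$ and $\eta$. Taylor's formula gives $\|\dot{\mathbf w}\|\le2\varepsilon/h+h/64$ for every $h>0$. Hence
$$\|\dot{\mathbf w}\|\le\sqrt\varepsilon .\tag{13}$$

On each arc, the error present at the start is cancelled. The error at the end is the integral of the gust over that arc alone, which is $O(\varepsilon)$. For small $\varepsilon$, Lemma 2 therefore applies on every arc, by induction. The position error is $O(\varepsilon)$ at all times, however many arcs there are. The heading is exact at the end of each arc.

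By (13), at the time $t^*-\tau_0$ the pair $(X,Y)$ is within $O(\sqrt\varepsilon)$ of $(X_0,Y_0)$. It thus lies in $\mathcal F_{\tau_0}$ for small $\varepsilon$. Lemma 1 gives $\mathbf q\to0$, and so $\mathbf p(t^*)=\mathbf p^d$.

It remains to exclude premature arrival. On the first arc $\boldsymbol\xi=0$, so the robot uses the reference heading. Since $1-\cos x\ge2x^2/5$ on $[0,\pi/2]$, (13) gives
$$\mathbf n_0\cdot(\mathbf p(t)-\mathbf p^d)\ge\frac{(1-\beta)^2t^2}{40}-\frac{\sqrt\varepsilon\,t^2}{2}>0\qquad(t>0).$$
The rest of the reference stays at distance at least $H_0/2$ from the target, which exceeds the tracking error. In the terminal stage,
$$\|\mathbf p^d-\mathbf p\|\ge r-(\beta+\varepsilon)\tau-\tfrac12\sqrt\varepsilon\,\tau^2\ge\tfrac14(1-\beta)\tau>0 .$$
Every smallness requirement on $\varepsilon$ involves only $\beta$ and $\eta$. ∎

## IV. Limits of Arbitrary Control Laws

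We return to the original units.

### A. Timing Freedom on a Short Path

Let $\|\dot{\mathbf e}\|\le\omega\le\Omega$ on $[0,t^*]$, with $\Omega t^*\le1$. For $\tau=t^*-t$, put
$$\mathbf q=\int_t^{t^*}\mathbf e(\sigma)\,d\sigma,\qquad Y=\|\mathbf q^\perp\|,\qquad J=\tau-\|\mathbf q\|-\frac{Y^2}{6\tau}.$$
To leading order, $J$ is the excess of the remaining time over the duration of the tangent circular arc with chord $\mathbf q$. Regarding $Y$ as a function of $\tau$, also put
$$y(\tau)=\frac{2Y}{\Omega\tau^2},\qquad z(\tau)=\frac3{\tau^3}\int_0^\tau y(\sigma)^2\sigma^2\,d\sigma .$$

**Lemma 3.** *The following statements hold, with implied constants depending only on $\Omega$.*

1. *$J\ge-\omega^2\tau^3/96$.*
2. *$y,z\in[0,1]$, and*
$$\tau-\|\mathbf q\|=\frac{\Omega^2\tau^3}{24}z+O(\tau^5),\qquad J=\frac{\Omega^2\tau^3}{24}(z-y^2)+O(\tau^5).$$
3. *In the variable $\lambda=-\log\tau$, we have $dz/d\lambda=3(z-y^2)$, and $z-y^2$ is $11$-Lipschitz.*

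*Proof.* Let $X=\mathbf q\cdot\mathbf e$, so that $\tau\cos(\Omega\tau)\le X\le\|\mathbf q\|\le\tau$. From $\dot{\mathbf q}=-\mathbf e$ we get $Y\dot Y=-X\,\mathbf q^\perp\cdot\dot{\mathbf e}$. Hence $|dY/d\tau|\le\omega\tau$ and $Y\le\omega\tau^2/2$. Moreover,
$$\frac{d}{d\tau}(\tau-\|\mathbf q\|)=\frac{Y^2}{\|\mathbf q\|(\|\mathbf q\|+X)} .$$
The right side is at least $Y^2/(2\tau^2)$ and exceeds it by $O(\tau^4)$. Integration proves statement 2.

For statement 1, write $Y(\tau)=\omega(\tau^2-l^2)/2$ with $0\le l\le\tau$. Then $Y(\sigma)\ge\omega(\sigma^2-l^2)/2$ on $[l,\tau]$, so
$$\tau-\|\mathbf q\|\ge\omega^2\int_l^\tau\frac{(\sigma^2-l^2)^2}{8\sigma^2}\,d\sigma=\frac{\omega^2(\tau-l)^3(\tau+3l)}{24\tau}.$$
Subtracting $Y^2/(6\tau)$ gives
$$J\ge-\frac{\omega^2l^2(\tau-l)^2}{6\tau}\ge-\frac{\omega^2\tau^3}{96}.$$

The equation in statement 3 follows by differentiation. The Lipschitz bound follows from $|dz/d\lambda|\le3$ and $|dy/d\lambda|\le4$. ∎

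### B. Impossibility above the Threshold

A team can react to a gust by moving its arrival time. To defeat this, we give all robots a growing tailwind. At each of several checkpoints, we reverse the second derivative of the wind for the robot that currently appears to be the slowest. The others must wait for that robot every time, and the last one cannot lose enough time.

**Theorem 2 (Impossibility).** *Let $M\ge1$, consider robots $1,\dots,M+1$ of a team, and let $\Omega$ be the largest of their turn-rate bounds. Assume one of the following.*

*(a) Each of these robots satisfies*
$$K_i\ge\frac{v_i}{32}\Big(\bar\omega_i^2+\frac{11\,\Omega^2}{\sqrt M}\Big).$$

*(b) $M=1$, all robots have the same bound $K_i=K$, and $K\,|1/v_1-1/v_2|>\Omega^2/4$.*

*Then there are $c,h_0>0$, depending only on $M$ and the parameters of these robots, with the following property. Let $0<h\le h_0$ and $\|\mathbf p_1(0)-\mathbf p_1^d\|>v_1h$. For every causal strategy, there are winds with*
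$$\mathbf w_i(0)=0,\qquad\|\mathbf w_i\|\le32K_ih^2,\qquad\|\dot{\mathbf w}_i\|\le8K_ih,\qquad\|\ddot{\mathbf w}_i\|\le K_i\tag{14}$$
*such that*
$$\max_i\|\mathbf p_i(t)-\mathbf p_i^d\|>ch^3\qquad\text{for all } t\ge0 .$$
*In case (b), all robots can be given the same wind.*

For any $\varepsilon>0$, the winds (14) are admissible once $h$ is small.

*Proof.* *Step 1: the gusts.* Keep the air calm until robot 1 is at distance $v_1h$ from its target. Then apply a gust of duration $8h$, and measure time from its start.

We prescribe $\ddot{\mathbf w}_i$ on $[0,2h]$ below. On the next three intervals of length $2h$, repeat it with the signs $-,-,+$. Both $\int\ddot{\mathbf w}_i\,dt$ and $\int t\,\ddot{\mathbf w}_i\,dt$ then vanish over $[0,8h]$. So $\mathbf w_i$ and $\dot{\mathbf w}_i$ return to zero, and (14) holds.

During the gust, the turn-rate bound and (14) give
$$\|\mathbf p_1(t)-\mathbf p_1(0)\|=v_1t+O(h^3).\tag{15}$$
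Robot 1 is therefore farther than $v_1h$ from its target when the gust ends. We repeat the construction whenever it comes back. Each choice below uses only the past, and finitely many choices are made in bounded time. Against a causal strategy, this defines the winds for all times.

Take $c\le1$ and $h_0^2<v_1$. The conclusion can then fail only during a gust. Suppose that all distances are at most $ch^3$ at a time $t^*\in[0,8h]$. By (15), $t^*=h+O(h^3)$. Define $\mathbf q_i$, $J_i$, $y_i$ and $z_i$ from this $t^*$ as in Section IV-A. Below, $E$ denotes any term of size $O(ch^3+h^4)$.

*Step 2: case (a).* Robots outside the selected group get no wind. Put
$$\Delta=\frac1{4\sqrt M},\qquad t_k=h(1-e^{-k\Delta}),\qquad\tau_k=t^*-t_k\qquad(0\le k\le M).$$
Each $\tau_k$ is of order $h$.

A selected robot has $\ddot{\mathbf w}_i=K_i\mathbf e_i(0)$ until it is *flipped*, and $\ddot{\mathbf w}_i=-K_i\mathbf e_i(0)$ from then until the time $2h$. Define
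$$\hat{\mathbf q}_i(t)=\frac1{v_i}\Big(\mathbf p_i^d-\mathbf p_i(0)-\frac{K_ih^3}{6}\mathbf e_i(0)\Big)-\int_0^t\mathbf e_i\,d\sigma,\qquad S_i(t)=\|\hat{\mathbf q}_i\|+\frac{\|\hat{\mathbf q}_i^\perp\|^2}{6(h-t)} .$$
These quantities do not involve $t^*$. At each of the times $t_0,\dots,t_{M-1}$, flip an unflipped robot with the largest score $S_i$. Exactly one selected robot, called $i^*$, is never flipped.

Let $j$ be the robot flipped at $t_k$. Up to the time $t^*$, the wind displaces it by
$$\big(K_jh^3/6-K_j\tau_k^3/3\big)\mathbf e_j(0)+O(h^5).$$
Since it ends within $ch^3$ of its target,
$$\mathbf q_j(t_k)=\hat{\mathbf q}_j(t_k)+\frac{K_j\tau_k^3}{3v_j}\mathbf e_j(0)+E .$$
The vector $\mathbf q_j(t_k)$ has length of order $h$ and direction $\mathbf e_j(0)+O(h)$. Its perpendicular part is $O(h^2)$. Hence, at $t_k$,
$$\|\hat{\mathbf q}_j\|=\|\mathbf q_j\|-\frac{K_j\tau_k^3}{3v_j}+E,\qquad\frac{\|\hat{\mathbf q}_j^\perp\|^2}{6(h-t_k)}=\frac{\|\mathbf q_j^\perp\|^2}{6\tau_k}+O(h^4).$$
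Statement 1 of Lemma 3 and assumption (a) now give
$$\tau_k-S_j(t_k)=J_j(t_k)+\frac{K_j\tau_k^3}{3v_j}+E\ \ge\ 11\Delta\,\frac{\Omega^2\tau_k^3}{24}+E .\tag{16}$$

For $i^*$, the same computation has no flip term. Since $S_{i^*}(t_k)\le S_j(t_k)$, it yields
$$J_{i^*}(t_k)=\tau_k-S_{i^*}(t_k)+E\ \ge\ \tau_k-S_j(t_k)+E .$$
By (16) and statement 2 of Lemma 3, robot $i^*$ satisfies
$$z-y^2\ge11\Delta-O(c+h)\qquad\text{at } t_0,\dots,t_{M-1}.$$
In the variable $\lambda$, consecutive checkpoints are $\Delta+O(h^2)$ apart. By statement 3, on each of the $M$ intervals $z$ increases by at least
$$3\int_0^\Delta(11\Delta-11\lambda)\,d\lambda-O(c+h)=\tfrac{33}{2}\Delta^2-O(c+h).$$
The total increase is at least $33/32-O(c+h)$. For small $c$ and $h_0$, this contradicts $z\in[0,1]$.

*Step 3: case (b).* Put
$$\mathbf f=\frac{\mathbf e_1(0)}{v_1}-\frac{\mathbf e_2(0)}{v_2},\qquad G=\frac{\|\mathbf p_1^d-\mathbf p_1(0)\|}{v_1}-\frac{\|\mathbf p_2^d-\mathbf p_2(0)\|}{v_2}.$$
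Then $\|\mathbf f\|\ge|1/v_1-1/v_2|$. Choose $\mathbf m=\pm\mathbf f/\|\mathbf f\|$ with $G\,\mathbf m\cdot\mathbf f\le0$. Give every robot $\ddot{\mathbf w}=K\mathbf m$ on $[0,2h]$.

For $i=1,2$ we have
$$\frac{\mathbf p_i^d-\mathbf p_i(0)}{v_i}=\mathbf q_i(0)+\frac{Kh^3}{6v_i}\mathbf m+E .$$
Taking norms and subtracting gives
$$G-\frac{Kh^3}{6}\,\mathbf m\cdot\mathbf f=\|\mathbf q_1(0)\|-\|\mathbf q_2(0)\|+E .$$
The left side has modulus at least $Kh^3\|\mathbf f\|/6$. By statement 2 of Lemma 3, the right side has modulus at most $\Omega^2h^3/24+E$. For small $c$ and $h_0$, this contradicts (b). ∎

**Corollary 1 (Sharp Threshold).** *Consider identical robots with parameters $v,\bar\omega,K$. Let $0\le\beta<1$ and $0<\varepsilon\le\varepsilon_0(\beta,1)$. The following are equivalent.*

1. *$K\le v\bar\omega^2/32$.*
2. *A distributed law solves Problem 1 for every team size, every connected graph and all initial states.*
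3. *For every team size, some causal strategy guarantees simultaneous arrival from some initial states.*
4. *From some initial state, a single robot can guarantee to be at its target at some time fixed in advance.*

*Proof.* Theorem 1 shows that 1 implies 2. It also shows that 1 implies 4, because for large $B$ the deadline (12) does not depend on the wind. Clearly 2 implies 3. Running $N$ copies of one strategy shows that 4 implies 3. If 1 fails, then assumption (a) of Theorem 2 holds for large $M$. Taking $h$ small shows that 3 fails. ∎

**Remark 2.** For a fixed team of $N\ge2$ identical robots in weak gusts, the critical value of $K$ lies between $v\bar\omega^2/32$ and $(1+11/\sqrt{N-1})\,v\bar\omega^2/32$. We do not determine it exactly for finite $N$.

### C. Optimal Accuracy in Rough Gusts

For continuous $\mathbf w$ and $0\le\alpha\le1$, let
$$[\mathbf w]_\alpha=\sup_{t\ne t'}\frac{\|\mathbf w(t)-\mathbf w(t')\|}{|t-t'|^\alpha}.$$
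For $1<\alpha<2$, let $[\mathbf w]_\alpha=[\dot{\mathbf w}]_{\alpha-1}$. We now keep the two amplitude bounds in (2) and replace the smoothness requirement by $[\mathbf w_i]_\alpha\le K$.

**Definition 3 (Optimal Tolerance).** A strategy *guarantees the tolerance* $\delta$ if, for all such winds, there is a time at which every robot is within $\delta$ of its target. The infimum of the tolerances guaranteed by causal strategies is $\delta^*$.

This is the stopping criterion in the simulations of [1]. It places no condition on earlier visits to the targets.

**Theorem 3 (Optimal Accuracy).** *Fix $\alpha\in[0,2)$, $\beta\in[0,1)$, a sufficiently small $\varepsilon>0$, and a compact subset of $(0,\infty)$ containing all $v_i$ and $\bar\omega_i$. There are $c,C,K_0>0$ with the following property. If $N\ge2$, $0<K\le K_0$, and some robot starts farther than $CK^{1/(2-\alpha)}$ from its target, then*
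$$c\,K^{3/(2-\alpha)}\le\delta^*\le C\,K^{3/(2-\alpha)} .$$
*The constants do not depend on $N$, the graph or the initial states. A distributed law attains the upper bound at the time (12). If the speeds are not all equal, the same estimates hold when all robots share one wind, with constants that also depend on the speeds.*

*Proof.* *Lower bound.* Call the distant robot 1 and select any other robot. For a common wind, select one with a different speed. Apply Theorem 2 with $M=1$ and a fixed second-derivative bound large enough for (a), or for (b), respectively. In case (a), the estimates in its proof are uniform over the compact parameter range.

A function bounded by $A_0$, with derivative bounded by $A_1$, has $\gamma$-Hölder seminorm at most $2A_0^{1-\gamma}A_1^\gamma$ for $0\le\gamma\le1$. Applying this to $\mathbf w_i$ or $\dot{\mathbf w}_i$ in (14) gives $[\mathbf w_i]_\alpha\le C_2h^{2-\alpha}$. Choose $h=(K/C_2)^{1/(2-\alpha)}$. For small $K_0$, we have $h\le h_0$ and the amplitude bounds hold. Theorem 2 then gives the lower bound.

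*Upper bound.* We use the units of Section III, which change $K$ by a bounded factor. Fix a smooth function $\varphi$, supported in $(0,1)$, with
$$\int\varphi\,d\sigma=1,\qquad\int\sigma\varphi\,d\sigma=\int\sigma^2\varphi\,d\sigma=0 .$$
For $0<h\le1$ and $t\ge1$, define
$$\mathbf D(t)=\int_0^t\mathbf w\,d\sigma,\qquad\tilde{\mathbf D}(t)=\int_0^1\mathbf D(t-h\sigma)\varphi(\sigma)\,d\sigma .$$
This standard smoothing uses only the past and reproduces polynomials of degree at most two. On $[t-h,t]$, the function $\mathbf D$ is within $O(Kh^{1+\alpha})$ of such a polynomial. With primes now denoting time derivatives, it follows that
$$\|\tilde{\mathbf D}-\mathbf D\|=O(Kh^{1+\alpha}),\qquad\|\tilde{\mathbf D}'''\|=O(Kh^{\alpha-2}).$$
Take $h=(C_3K)^{1/(2-\alpha)}$, with $C_3$ so large that $\|\tilde{\mathbf D}'''\|\le1/32$. Take $K_0$ so small that $h\le1$.

The amplitude bound also gives $\tilde{\mathbf D}-\mathbf D=O(\varepsilon)$ and $\tilde{\mathbf D}'-\mathbf w(0)=O(\varepsilon)$. The argument for (13) then gives $\tilde{\mathbf D}''=O(\sqrt\varepsilon)$.

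Run the approach of Section III-B. Its tracking estimate uses only the amplitude bounds. In the terminal law (5), use the aim vector
$$\mathbf q=\mathbf p^d-\mathbf p+\mathbf D-\tilde{\mathbf D}-\tau\tilde{\mathbf D}'-\tfrac12\tau^2\tilde{\mathbf D}'' .$$
At $\tau=\tau_0$, its coordinates are within $O(\sqrt\varepsilon)$ of $(X_0,Y_0)$. It satisfies $\dot{\mathbf q}=-\mathbf e-\frac12\tau^2\tilde{\mathbf D}'''$. Lemma 1 therefore gives $\mathbf q(t^*)=0$, and
$$\|\mathbf p(t^*)-\mathbf p^d\|=\|\mathbf D(t^*)-\tilde{\mathbf D}(t^*)\|=O(Kh^{1+\alpha})=O\big(K^{3/(2-\alpha)}\big).$$
This holds for every robot at the common time $t^*$. ∎

**Remark 3.** Take $\alpha=1$ and a common moving target whose acceleration is bounded by a small $K>0$ and may point in any direction. Two robots with different constant speeds cannot guarantee to meet it exactly and simultaneously, however large their fixed turn-rate bounds are. The unavoidable error is of order $K^3$.

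## V. Conclusion and Future Work

For weak independent gusts on top of any steady wind slower than the robots, exact simultaneous arrival can be guaranteed for teams of every size precisely when the second derivative of the wind is bounded by $v\bar\omega^2/32$. One max-consensus, an approach along arcs and a saturated virtual-time feedback reach this limit, and no centralized strategy improves on it. For weak gusts of Hölder exponent $\alpha<2$, a smoothed version of the same law attains the optimal error order $K^{3/(2-\alpha)}$.

The results are theoretical and assume exact measurements. We have not evaluated the amplitude bound $\varepsilon_0$, and the value implied by the proof is very conservative. Open questions include the largest admissible amplitude, the exact thresholds for a fixed team size and for a common wind, and the effects of actuator lag and collision avoidance.
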